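# Unbiased Tie Corrections in Incomplete Multinomial Models Are Null Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ adjacent positions of a Plackett–Luce ranking are reported as a tie, the probability of the tied block is often replaced by a product of powers of linear forms. The objective then remains an incomplete multinomial likelihood, but the usual replacements are inconsistent. For $m\ge3$, we determine all replacements that have an unbiased score. They are products of subset sums whose exponents form a null design of strength $m$. Every nonconstant one needs at least $2^{m+1}-2$ factors for some outcome. This bound is attained by a correction that uses only $m+1$ items and ignores their rivals, which extends pairwise rank-breaking to ties. We give a basis of corrections that yield consistent estimators and whose ratios, like true likelihood ratios, have expectation at most one. The basic weaver algorithm maximizes one of them globally.

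## 1. Introduction

Rankings are often recorded in blocks. A voter names her best $m$ candidates without ordering them, or a points system merges adjacent finishing positions. In the Plackett–Luce model, the items of $\Omega=\{1,\dots,K\}$ are drawn without replacement, with probabilities proportional to strengths $p_k>0$. If the block sizes are fixed in advance, then given the earlier blocks, each block is an unordered top set of the remaining items. We therefore study the set $S$ of the first $m$ items drawn, where $1\le m<K$. We write $d=K-m$ and $p(T)=\sum_{k\in T}p_k$.

Zhang & Yin (2019) fit tied rankings with the generalized incomplete multinomial likelihood

$$L(\boldsymbol p)=\prod_{k}p_k^{a_k}\prod_j(\boldsymbol\delta_j^\intercal\boldsymbol p)^{b_j},\qquad \boldsymbol\delta_j\ge\boldsymbol 0,\tag{1}$$

in which exponents may be negative. Three familiar factors for a tied block have this form:

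- their subset-sum factor, $p(S)/p(\Omega)$;
- the factor of Breslow (1974), $\prod_{k\in S}p_k\big/p(\Omega)^m$;
- the factor of Efron (1977), $\prod_{k\in S}p_k\big/\prod_{j=0}^{m-1}\{p(\Omega)-(j/m)p(S)\}$.

The first is a true likelihood when predetermined groups are ranked by their best members. When block sizes are predetermined instead, all three are inconsistent. Yet (1) allows arbitrary weights and exponents, so it is natural to ask: *which incomplete multinomial expressions handle a tie without bias?*

For $m\le2$, the exact probability already has the form (1). We answer the question for every $m\ge3$, without assuming that the expression treats items symmetrically.

Section 2 reviews earlier work. Section 3 gives the classification, its consequences and an algorithm. Section 4 examines bias and efficiency. All proofs are in the Supplementary Material that follows the references.

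## 2. Related Work

The exact probability of a tied block is the marginal likelihood of Kalbfleisch & Prentice (1973). The Breslow and Efron factors are standard approximations and are known to be biased. Hino et al. (2010) used the Breslow form for grouped rankings. Ma et al. (2021) evaluated the exact probability by one-dimensional quadrature, so consistent estimation is already available outside the class (1). Models in which the tie itself is a random outcome (Turner et al., 2020) describe a different experiment.

The closest classification results concern rank-breaking. Azari Soufiani et al. (2013; 2014) studied which collections of pairwise comparisons can be extracted from a ranking without losing consistency, and Khetan & Oh (2016) optimized their weights. Khetan & Oh (2018) noted that the comparisons between a tied block and the items below it cannot be used in this way. Their generalized rank-breaking keeps either the exact probability of a block, which involves all lower items, or nothing from it. We classify over all products of nonnegative linear forms. This class includes all weighted pairwise likelihood breakings, and it turns out to contain consistent breakings into sets of $m+1$ items. For $m=1$, the possibility of ignoring rivals underlies the sampling of alternatives of McFadden (1978).

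We use three ideas from elsewhere. The counting argument in Theorem 2 is that of Frankl & Pach (1983) for null designs. One member of our basis, $L^\Omega$, is the exponentiated negative Fenchel–Young loss of Berthet et al. (2020) for top-$m$ selection with Gumbel noise, so its log-concavity and unbiasedness are instances of their results. The curvature comparison in Lemma 5 follows the mixability criterion of van Erven et al. (2012).

## 3. Unbiased Tie Corrections

### 3.1. Classification

A *tie correction* is a family

$$L_S(\boldsymbol p)=\prod_{\boldsymbol\delta}(\boldsymbol\delta^\intercal\boldsymbol p)^{b_{\boldsymbol\delta}(S)},\qquad \ell_S=\log L_S,\qquad |S|=m.\tag{2}$$

The *columns* $\boldsymbol\delta$ are finitely many nonzero, nonnegative, pairwise nonproportional vectors. Each exponent $b_{\boldsymbol\delta}$ is a real function of $S$ that is not identically zero. We require $\sum_{\boldsymbol\delta}b_{\boldsymbol\delta}(S)=0$. This costs nothing, because a power of $p(\Omega)$ equals one on the simplex.

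The correction is *unbiased* if

$$\mathbb E_{\boldsymbol p}\nabla\ell_S(\boldsymbol p)=\boldsymbol 0\quad\text{for all }\boldsymbol p>\boldsymbol 0.\tag{3}$$

If stationary points of $\sum_{i\le n}\ell_{S_i}$ converge in probability to the true $\boldsymbol p$, the law of large numbers gives (3) at that $\boldsymbol p$. The left side of (3) is rational. Hence a correction that is not unbiased is inconsistent at almost every $\boldsymbol p$.

**Theorem 1** *Let $3\le m<K$. A tie correction is unbiased if and only if*

$$L_S(\boldsymbol p)=\prod_{T:\,T\cap S\ne\varnothing}p(T)^{c_T}\tag{4}$$

*for real numbers $c_T$, indexed by the nonempty subsets of $\Omega$ and not depending on $S$, such that*

$$\sum_{T\supseteq N}c_T=0\quad\text{whenever }1\le|N|\le m.\tag{5}$$

*The "if" part holds for every $m\ge1$.*

After setting $c_\varnothing=-\sum_{T\ne\varnothing} c_T$, condition (5) says that $c$ is a null design of strength $m$.

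**Remark 1** The restriction $m\ge3$ is necessary. For $S=\{i,j\}$ and $r=p(\Omega\setminus S)$, the exact probability is

$$\frac{p_ip_j(p_i+p_j+2r)}{(p_i+r)(p_j+r)(p_i+p_j+r)}.$$

Thus the weighted columns of Zhang & Yin (2019) accommodate two-way ties exactly. By Theorem 1, no weighted column can occur in an unbiased correction for a larger tie.

**Theorem 2** *Let $3\le m<K$, and let $L$ be a nonconstant unbiased correction. Then:*

*(i) some $L_S$ has at least $2^{m+1}-2$ distinct factors;*

*(ii) some factor involves at least $m+1$ items;*

*(iii) if $d\ge2$, some $L_S$ is not a function of $(p_k)_{k\in S}$ and $p(\Omega\setminus S)$ alone.*

*The bounds in (i) and (ii) are attained simultaneously.*

Part (ii) excludes every product-form breaking into comparisons among at most $m$ items. Parts (i) and (iii) show that retuning the weights and exponents of the Breslow or Efron factor cannot remove its bias.

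### 3.2. A Basis and Its Properties

Choose $W\subseteq\Omega$ with $|W|>m$, and put $e=|W|-m$. Define

$$\gamma_t=(-1)^{t-e-1}\binom{t-2}{e-1}\ \ (t>e),\qquad \gamma_t=0\ \ (t\le e),$$

$$L_S^W(\boldsymbol p)=\prod_{k\in S\cap W}p_k\prod_{T\subseteq W,\ T\cap S\neq\varnothing}p(T)^{-\gamma_{|T|}}.\tag{6}$$

This correction uses only $S\cap W$ and the strengths in $W$. For $|W|=m+1$ it reduces to

$$L^W_S(\boldsymbol p)=\prod_{T\subseteq W,\ T\cap S\ne\varnothing}p(T)^{(-1)^{|T|-1}}.\tag{7}$$

For $m=1$ and $W=\{k,l\}$, expression (7) is $p_k/(p_k+p_l)$ if $k$ wins, and it is $1$ if neither item wins. So (7) is the counterpart of a pairwise comparison for an $m$-way tie.

**Theorem 3** *Let $1\le m<K$. The corrections $\ell^W=\log L^W$, $|W|>m$, form a basis of the space defined by (4) and (5). Each has the following properties.*

*(i) For all $\boldsymbol p,\boldsymbol q>\boldsymbol 0$,*

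$$\mathbb E_{\boldsymbol p}\big\{L_S^W(\boldsymbol q)/L_S^W(\boldsymbol p)\big\}\le1.$$

*(ii) $\mathbb E_{\boldsymbol p}\ell_S^W(\boldsymbol q)<\mathbb E_{\boldsymbol p}\ell_S^W(\boldsymbol p)$ unless $\boldsymbol q\propto\boldsymbol p$ on $W$.*

*(iii) For i.i.d. observations, almost surely, maximizers of $\sum_{i\le n}\ell^W_{S_i}$ exist for all large $n$, and their ratios $\hat p_k/\hat p_l$, $k,l\in W$, converge to the true ratios.*

**Remark 2** Part (i) permits finite-sample inference by the mixture method (Robbins, 1970). Let $\mathcal L_n=\prod_{i\le n}L^W_{S_i}$, and let $\nu$ be a prior on the strengths in $W$. By Ville's inequality, the sets

$$\Big\{\boldsymbol p:\ \mathcal L_n(\boldsymbol p)>\alpha\int\mathcal L_n\,d\nu\Big\}$$

contain the truth for all $n$ simultaneously with probability at least $1-\alpha$. This holds even if the number and strengths of the rivals outside $W$ are unknown and change between independent contests.

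### 3.3. Computation by the Basic Weaver

Now let the data consist of blocks $S_i$ drawn from fields $F_i\subseteq\Omega$, with $\varnothing\neq S_i\subsetneq F_i$. Apply (6) to each block with $W=F_i$ and $m=|S_i|$. Every $T\subseteq F_i$ with $|T|>e$ meets $S_i$, so the objective is

$$\ell(\boldsymbol p)=\sum_ka_k\log p_k-\sum_iG_i(\boldsymbol p).\tag{8}$$

Here $a_k=\#\{i:k\in S_i\}$, and $G_i=\sum_{T\subseteq F_i}\gamma_{|T|}\log p(T)$ with $e=|F_i|-|S_i|$.

The exponentially many columns need not be stored. For $k\in F_i$,

$$\partial_kG_i(\boldsymbol p)=\int_0^\infty \exp(-tp_k)\Pr\{N_{ik}(t)<|S_i|\}\,dt,\tag{9}$$

where $N_{ik}(t)$ is a sum of independent Bernoulli variables with means $1-\exp(-tp_l)$, $l\in F_i\setminus\{k\}$. The integrand can be evaluated by convolution.

> **Algorithm 1** Weaver with unbiased ties
>
> **Input:** $(F_i,S_i)_{i=1}^n$ and any $\boldsymbol p>\boldsymbol 0$
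>
> **repeat**
>
> $\quad p_k\leftarrow a_k\big/\sum_{i:k\in F_i}\partial_kG_i(\boldsymbol p)$ for all $k$ simultaneously
>
> $\quad\boldsymbol p\leftarrow\boldsymbol p/p(\Omega)$
>
> **until** convergence

This is the basic weaver of Dong & Yin (2018) applied to (8). On general data its denominator can become negative, which motivated the stable weaver. That failure cannot occur here, although the exponents alternate in sign. We use the analogue of the condition of Ford (1957) and Hunter (2004).

**Assumption 1** *The directed graph on $\Omega$ with arcs $k\to l$ for $k\in S_i$, $l\in F_i\setminus S_i$ is strongly connected.*

**Theorem 4** *Under Assumption 1, (8) has exactly one stationary point in the open simplex, and it is the global maximizer. Algorithm 1 never decreases (8) and converges to this point from every positive start.*

## 4. Large-Sample Results

### 4.1. Size of the Bias

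Take $K=4$, $m=3$ and $\boldsymbol p=(2,2,2,1)/7$. Item 4 is omitted with probability $\frac67\cdot\frac45\cdot\frac23=\frac{16}{35}$. Each expected objective in Table 1 is concave in $\boldsymbol p$ on the simplex or in $\log\boldsymbol p$, so symmetry reduces its maximization to the single variable $x=p_4$.

For the subset-sum factor, the expected objective is

$$\tfrac{16}{35}\log(1-x)+\tfrac{19}{35}\log\{(2+x)/3\},$$

which decreases on $[0,1)$. An item that wins one contest in seven thus receives strength zero.

*Table 1.* Population maximizers, with true $p_4=1/7\approx0.143$.

| | Subset sum | Breslow | Efron | $L^\Omega$ |
|---|---|---|---|---|
| $p_4$ | $0$ | $19/105\approx0.181$ | $\approx0.155$ | $1/7$ |

### 4.2. Efficiency

The estimator from $L^\Omega$ uses only the counts $a_k$. We compare it with the maximum likelihood estimator that sees the order inside every tie. Let $\boldsymbol\theta=\log\boldsymbol p$, centered to sum to zero, and let $^+$ denote the pseudoinverse.

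**Theorem 5** *Let $\hat{\boldsymbol\theta}$ maximize $\sum_{i\le n}\ell^\Omega_{S_i}$ for i.i.d. top-$m$ sets. Then $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ converges to a centered normal law with covariance $\boldsymbol V\preceq\boldsymbol J^+$, where $\boldsymbol J=-\nabla^2_{\boldsymbol\theta}\ell^\Omega_S$.*

*Let $\boldsymbol I$ be the Fisher information of the ordered top-$m$ list, and put*

$$\eta=\frac{2(m-1)}{K-m+2}\cdot\frac{\max_kp_k}{\min_kp_k}.$$

*If $\eta<1$, then $\boldsymbol V\preceq(1-\eta)^{-1}\boldsymbol I^+$.*

Standard errors computed as if (8) were a true log-likelihood are therefore asymptotically conservative. For bounded strength ratios and $m=o(K)$, the efficiency relative to untied data tends to one, uniformly over contrasts.

## 5. Conclusion

For ties of size at least three, the unbiased incomplete multinomial corrections correspond exactly to null designs. They need exponentially many factors, but they can be confined to $m+1$ items or evaluated through one-dimensional integrals. Our results concern corrections applied block by block, with block sizes fixed in advance. Dead heats and ratings produced by unknown thresholds follow other sampling laws and are not covered.

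## Supplementary Material

We write $A-k$ and $A+j$ for deletion and insertion of an item, and $\mathbf 1_A$ for an indicator vector. The ranking is generated by independent exponential clocks with rates $p_k$. An item *survives* until its clock rings.

### A. Corrections of the Form (4)

For nonempty $A$, the expected time during which the survivor set equals $A$ is

$$\omega_A=\int_0^\infty \exp\{-tp(A)\}\prod_{k\notin A}\{1-\exp(-tp_k)\}\,dt=\sum_{A'\supseteq A}\frac{(-1)^{|A'|-|A|}}{p(A')}.\tag{10}$$

The survivor set visits $A$ with probability $p(A)\omega_A$. The functions $1/p(A')$ are linearly independent, so by triangularity the $\omega_A$ are too.

**Lemma 1** *A family of the form (4) satisfies (3) if and only if (5) holds. In that case its exponents sum to zero for each $S$.*

*Proof.* Conditioning on the survivor set just before the first draw from $T$ gives

$$h_T:=\Pr(S\cap T\ne\varnothing)=p(T)\sum_{A\supseteq T,\ |A|>d}\omega_A.$$

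With $\rho(A)=\sum_{\varnothing\ne T\subseteq A}c_T$, it follows that

$$\mathbb E\,\partial_k\ell_S=\sum_{T\ni k}\frac{c_Th_T}{p(T)}=\sum_{A\ni k,\ |A|>d}\omega_A\{\rho(A)-\rho(A-k)\}.$$

Thus (3) holds exactly when $\rho$ is constant on sets of size at least $d$. Equivalently, $\sum_{T\cap N\neq\varnothing}c_T=0$ whenever $|N|\le m$. By inclusion–exclusion this is equivalent to (5). Taking $N=S$ gives the last claim. ∎

### B. Proof of Theorem 1

By Lemma 1, it suffices to show that an unbiased correction has the form (4). We regard (3) as an identity of rational functions on $\mathbb R^K$ and examine how its singularities cancel.

Index outcomes by the $d$-set $B=\Omega\setminus S$, writing $b_{\boldsymbol\delta}(B)$. By (10), the expected exponent is

$$\mu_{\boldsymbol\delta}(\boldsymbol p)=\text{const}+\sum_{|A|>d}(-1)^{|A|-d}\frac{\Lambda_{\boldsymbol\delta,A}}{p(A)},\qquad \Lambda_{\boldsymbol\delta,A}=\sum_{B\subset A}b_{\boldsymbol\delta}(B)\,p(B).\tag{11}$$

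Condition (3) reads

$$\sum_{\boldsymbol\delta}\mu_{\boldsymbol\delta}(\boldsymbol p)\frac{\boldsymbol\delta}{\boldsymbol\delta^\intercal\boldsymbol p}=\boldsymbol 0.\tag{12}$$

Call a set $A$ with $|A|>d$ a *pole* of $\boldsymbol\delta$ if $\Lambda_{\boldsymbol\delta,A}$ is not a multiple of $p(A)$. Call $A$ *small* if $|A|=d+1$. For small $A$,

$$\Lambda_{\boldsymbol\delta,A}=\sum_{k\in A}b_{\boldsymbol\delta}(A-k)\{p(A)-p_k\}.$$

Hence a small set $A$ is a pole exactly when $b_{\boldsymbol\delta}(A-k)$ varies with $k\in A$. Call a column *weighted* if it is not a multiple of an indicator vector.

**Lemma 2** *(a) If there is no small pole, $b_{\boldsymbol\delta}$ is constant.*

*(b) If every small pole contains a nonempty set $T$, then $b_{\boldsymbol\delta}$ is constant on $\{B:B\not\supseteq T\}$.*

*(c) If $A$ is small, $b_{\boldsymbol\delta}(A-k)\ne b_{\boldsymbol\delta}(A-l)$ and $j\notin A$, then $A-k+j$ or $A-l+j$ is a pole.*

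*Proof.* Any two $d$-sets are joined by single exchanges, and an exchange changes $b_{\boldsymbol\delta}$ only if the union of the two sets is a pole. This proves (a).

For (b), the same argument shows that $b_{\boldsymbol\delta}$ is constant on the $d$-subsets of $\Omega-j$, for each $j\in T$. These constants agree, because some $d$-set avoids any two given items.

For (c), the value at $A-k-l+j$ differs from at least one of the two given values. ∎

**Lemma 3** *Let $\boldsymbol\delta$ be a column with support $T$, and let $|A|>d$.*

*(a) If $T\not\subseteq A$, then $\sum_{\boldsymbol\delta'}\Lambda_{\boldsymbol\delta',A}$ is a multiple of $p(A)$. The sum is over the columns in $\operatorname{span}(\boldsymbol\delta,\mathbf 1_A)$ that are not proportional to $\mathbf 1_A$.*

*(b) $A$ is not a pole of $\mathbf 1_A$.*

*(c) If $\boldsymbol\delta$ is weighted or $|T|\le d$, then $\mu_{\boldsymbol\delta}$ vanishes on $H=\{\boldsymbol\delta^\intercal\boldsymbol p=0\}$.*

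*(d) $b_{\boldsymbol\delta}(B)=0$ whenever $B\supseteq T$.*

*(e) If $\boldsymbol\delta$ is weighted and has a pole $A\not\supseteq T$, then $\boldsymbol\delta\in\operatorname{span}(\mathbf 1_A,\mathbf 1_{A'})$ for another pole $A'$ of $\boldsymbol\delta$.*

*Proof.* (a) Choose $j\in T\setminus A$. Multiply coordinate $j$ of (12) by $p(A)$ and restrict to $p(A)=0$. This gives

$$\sum_{\boldsymbol\delta':\,\delta'_j>0}\Lambda_{\boldsymbol\delta',A}\,\frac{\delta'_j}{\boldsymbol\delta'^\intercal\boldsymbol p}=0.$$

On this hyperplane $p_j$ is a free variable, and it occurs in no numerator. By uniqueness of partial fractions in $p_j$, the terms whose denominators are proportional there to $\boldsymbol\delta^\intercal\boldsymbol p$ sum to zero. They correspond to the stated columns.

(b) Multiply (12) by $p(A)^2$ and restrict to $p(A)=0$. Only $\pm\Lambda_{\mathbf 1_A,A}\mathbf 1_A$ remains, so it vanishes there.

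(c) The form $\boldsymbol\delta^\intercal\boldsymbol p$ is not proportional to any denominator in (11). Multiply (12) by it and restrict to $H$.

(d) Here $|T|\le d$. Apply (c) with $p_k=0$ on $T$ and $p_k>0$ elsewhere. The denominators in (11) remain positive. By continuity, the combination of the top-$m$ probabilities on $\Omega\setminus T$ with coefficients $b_{\boldsymbol\delta}(B)$, $B\supseteq T$, vanishes.

If $|T|=d$, there is only one term and we are done. Otherwise, the expansion (11) of this combination on $\Omega\setminus T$ has no pole. Its coefficients are equal by Lemma 2(a), and they are zero because the probabilities sum to one.

(e) Suppose that no such $A'$ exists. Then no other pole has a denominator proportional to $p(A)$ on $H$. By (c) and (11), $\Lambda_{\boldsymbol\delta,A}$ vanishes on $H\cap\{p(A)=0\}$. It is therefore a linear combination of $p(A)$ and $\boldsymbol\delta^\intercal\boldsymbol p$. It involves no variable outside $A$, so it is a multiple of $p(A)$, a contradiction. ∎

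**Step 1: a weighted column is proportional to $\mathbf 1_\Omega+\mathbf 1_X$, where $1\le|X|\le d$. It has a small pole, and all its small poles contain $X$.**

Let $\boldsymbol\delta$ be weighted with support $T$, and let $X$ be the set on which it is largest.

Suppose first that every small pole contains $T$. Lemmas 2(b) and 3(d) give $\mu_{\boldsymbol\delta}=c\,h_T$ with $c\ne0$. The function $h_T$ depends only on $p(T)$ and $(p_k)_{k\notin T}$, since the first clock in $T$ has rate $p(T)$. These variables are unrestricted on $H$, because $\boldsymbol\delta$ is not constant on $T$. Lemma 3(c) would force $h_T\equiv0$, which is false. So some small pole does not contain $T$.

For any such pole $A$, Lemma 3(e) gives $\boldsymbol\delta=\alpha\mathbf 1_A+\beta\mathbf 1_{A'}$, with $A'\not\subseteq A$ since $|A'|\ge|A|$. As $\boldsymbol\delta$ is nonnegative and weighted, there are two possibilities.

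- *Type I:* $\varnothing\neq A\cap A'\ne A$. Then $\alpha,\beta>0$ and $X=A\cap A'$.
- *Type II:* $A\subset A'$ or $A\cap A'=\varnothing$. Then $\boldsymbol\delta$ has exactly two positive values, and $A$ is the level set of one of them.

In both cases $A\subseteq T$. For each $j\notin A$, Lemma 2(c) supplies a small pole $A_1=A-k+j$. It misses $k\in T$, so it too has one of these types and lies in $T$. Hence $T=\Omega$, and every small pole has type I or II.

If $A$ had type II, then $X$ would be $A$ or $A^c$. The column would be nonconstant on $A_1$, so $A_1$ would have type I and contain $X$. But $A_1$ misses $k$, and it contains only one of the $m-1\ge2$ items of $A^c$. So every small pole has type I.

Every small pole therefore strictly contains $X$, and $\boldsymbol\delta$ is constant on its complement. The complement of $A_1$ contains both $k\in A\setminus X$ and an item of $A^c$. Thus $\alpha=\beta$, which proves the claim.

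**Step 2: poles of indicator columns.**

Let $A$ be a small pole of $\mathbf 1_T$ with $T\not\subseteq A$. By Lemma 3(a), $A$ is also a pole of a column proportional to $\mathbf 1_T+\lambda\mathbf 1_A$, with $\lambda\ne0$.

Say that $T$ *splits* $A$ if $\varnothing\neq A\cap T\ne A$. In that case $\lambda>0$ and the second column is weighted. Step 1 then gives

$$A\cup T=\Omega,\quad\text{and }\mathbf 1_\Omega+\mathbf 1_{A\cap T}\text{ is a weighted column, up to scale.}\tag{13}$$

If $T$ does not split $A$, the second column is constant on $A$, so by Step 1 it is not weighted. The two columns are then the indicators of $T_0=T\setminus A$ and $T_1=T\cup A$, and both have the pole $A$.

Take $j\in T_0$. Lemma 2(c) gives a pole $A-k+j$ of $\mathbf 1_{T_0}$. It is split by $T_0$, and its union with $T_0$ misses $k$. To avoid contradicting (13), it must contain $T_0$. Hence $T_0=\{j\}$ and $|T_1|=d+2<K$.

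Now take $i\notin T_1$. Lemma 2(c) gives a pole $A-k'+i$ of $\mathbf 1_{T_1}$, which is split by $T_1$ and does not contain it. By (13), $|T_1|=K-1$ and a weighted column exists.

We have proved two statements:

- **(P1)** If there is no weighted column, every small pole of $\mathbf 1_T$ contains $T$.
- **(P2)** If $2\le|T|\le K-2$, every small pole $A$ of $\mathbf 1_T$ contains $T$ or satisfies (13).

**Step 3: there is no weighted column.**

Suppose that $\boldsymbol\delta=\mathbf 1_\Omega+\mathbf 1_X$ is a weighted column. For $X\subsetneq A\subsetneq\Omega$, the vector $\boldsymbol\delta+\lambda\mathbf 1_A$ takes the values $2+\lambda$, $1+\lambda$ and $1$. These are distinct unless the vector is $\boldsymbol\delta$ or $\mathbf 1_T$, where $T=X\cup A^c$. Every column has at most two distinct entries. So for $|A|>d$, Lemma 3(a) gives

$$\Lambda_{\boldsymbol\delta,A}+\Lambda_{\mathbf 1_T,A}\ \text{ is a multiple of }p(A),\tag{14}$$

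where an absent column has exponent zero.

We claim that $b_{\boldsymbol\delta}$ is constant on $\{B:B\supseteq X\}$. This is trivial if $|X|=d$. Otherwise take a small $A\supset X$ and distinct $k,l\in A\setminus X=T^c$, so that $2\le|T|\le K-2$.

If $b_{\boldsymbol\delta}(A-k)\ne b_{\boldsymbol\delta}(A-l)$, then by (14) the exponents of $\mathbf 1_T$ at these two sets also differ. Lemma 2(c) gives a small pole of $\mathbf 1_T$ that misses $k$ or $l$ and also misses an item of $A^c$. It contains neither $T^c$ nor $T$, contrary to (P2). The claim follows by single exchanges outside $X$.

Together with Step 1 and Lemma 2(b), this gives

$$b_{\boldsymbol\delta}(B)=u+c\,I\{B\supseteq X\},\qquad c\ne0.$$

Every $A\supset X$ with $|A|>d$ is then a pole. Indeed, $u$ contributes a multiple of $p(A)$, while $\sum_{X\subseteq B\subset A}p(B)$ has larger coefficients on $X$ than on $A\setminus X$.

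Apply Lemma 3(e) to $A=\Omega-j$ with $j\notin X$. The only other nonzero indicator in $\operatorname{span}(\boldsymbol\delta,\mathbf 1_A)$ is that of $X+j$. So $X+j$ is a pole and has more than $d$ items. Thus *every* weighted column has $|X|=d$.

Finally, take $A=X+k+l$ with distinct $k,l\notin X$. It is a proper subset of $\Omega$ because $m\ge3$. By (14), it is a pole of $\mathbf 1_T$, where $T=\Omega-k-l$. The exponent of $\mathbf 1_T$ is therefore nonconstant, so $\mathbf 1_T$ has a small pole $A_1$.

Since $|T|=K-2\ge d+1$, (P2) leaves two options. The first is $A_1=T$, which contradicts Lemma 3(b). The second gives a weighted column whose largest entries occupy the set $A_1\cap T$ of size $d-1$. This contradicts the conclusion that every such set has size $d$.

**Step 4: conclusion.** All columns are indicators, up to scale. By (P1), Lemma 2(b) and Lemma 3(d), the exponent of $\mathbf 1_T$ is $c_T\,I\{S\cap T\neq\varnothing\}$. This is (4), where as usual we ignore factors that do not depend on $\boldsymbol p$. ∎

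### C. Proof of Theorem 2

Put $\sigma(N)=\sum_{T\supseteq N}c_T$ for $N\ne\varnothing$. The map $c\mapsto\sigma$ is invertible, so there is an inclusion-minimal $W$ with $\sigma(W)\ne0$. By (5), $|W|>m$. For nonempty $V\subseteq W$, inclusion–exclusion gives

$$\sum_{T:\,T\cap W=V}c_T=\sum_{V\subseteq N\subseteq W}(-1)^{|N\setminus V|}\sigma(N)=\pm\sigma(W)\neq0.$$

So every such $V$ equals $T\cap W$ for some column $T$. Taking $V=W$ proves (ii). For $S\subset W$, the number of sets $V$ that meet $S$ is $2^{|W|-m}(2^m-1)\ge2^{m+1}-2$, which proves (i).

For (iii), choose distinct $i,k,l\in W$ and a column that contains $i$ and $k$ but not $l$. Since $d\ge2$, some $S$ contains $i$ and avoids $k$ and $l$. Then $(\partial_k-\partial_l)\ell_S$ is a nontrivial combination of the independent functions $1/p(T)$. It would vanish if $L_S$ depended on $p_k$ and $p_l$ only through their sum.

The correction (7) attains both bounds. It is unbiased by the first paragraph of Section D. ∎

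### D. Proof of Theorem 3

The number $\gamma_t$ is the $t$-th forward difference at $0$ of $j\mapsto(j-e)_+$. Hence

$$\sum_{T\subseteq V}\gamma_{|T|}=(|V|-e)_+.\tag{15}$$

For $L^W$, the function $\rho$ of Lemma 1 is thus $\min(|A\cap W|,e)$. It equals $e$ whenever $|A|\ge d$, so (5) holds. The exponents $c_T$ of $L^W$ vanish unless $T\subseteq W$, and $c_W\ne0$, so these corrections are linearly independent. Their number equals the dimension of the solution space of (5), because $c\mapsto\sigma$ is invertible. They form a basis.

Fix $e\ge1$. For $|A|\ge e$, put

$$G_A=\sum_{T\subseteq A,\ |T|>e}\gamma_{|T|}\log p(T),\qquad \Phi_A=\sum_{k\in A}\log p_k-G_A.$$

Then $\ell_S^W=\Phi_W-\Phi_{W\setminus S}$.

**Lemma 4** *Let $|A|>e$, and let $A_t$ be the set of survivors in $A$ at time $t$. As matrices indexed by $A$,*

$$\boldsymbol R_s=\sum_{T\subseteq A,\ |T|>e}\gamma_{|T|}\frac{\mathbf 1_T\mathbf 1_T^\intercal}{p(T)^{s+1}},\qquad s=0,1,$$

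*are positive semidefinite. For $k\neq l$,*

$$(\boldsymbol R_s)_{kl}=\int_0^\infty t^s\Pr(k,l\in A_t,\ |A_t|=e+1)\,dt>0.$$

*Moreover, $\boldsymbol R_0\boldsymbol p=\mathbf 1_A$, $\boldsymbol R_1\boldsymbol p=\nabla G_A$, $\nabla^2G_A=-\boldsymbol R_1$, and*

$$\partial_kG_A=\int_0^\infty\Pr(k\in A_t,\ |A_t|>e)\,dt.$$

*Proof.* First differences of (15) give $\sum_{T\subseteq V}\gamma_{|T|}\mathbf 1_T=I\{|V|>e\}\mathbf 1_V$. Second differences give

$$\sum_{T\subseteq V}\gamma_{|T|}\mathbf 1_T\mathbf 1_T^\intercal=\begin{cases}\boldsymbol 0,&|V|\le e,\\ \mathbf 1_V\mathbf 1_V^\intercal,&|V|=e+1,\\ \operatorname{diag}(\mathbf 1_V),&|V|>e+1.\end{cases}$$

Each of these matrices is positive semidefinite. Set $V=A_t$, take expectations using $\Pr(T\subseteq A_t)=\exp\{-tp(T)\}$, and integrate against $t^s\,dt$. The remaining identities follow by direct multiplication and differentiation. ∎

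**Lemma 5** *Let $|A|>e$ and $f_k=\Phi_A-\Phi_{A-k}$. For $\boldsymbol p,\boldsymbol q>\boldsymbol 0$,*

$$\sum_{k\in A}\frac{p_k}{p(A)}\exp\{f_k(\boldsymbol q)-f_k(\boldsymbol p)\}\le1.$$

*Also, $\sum_{k\in A}p_k\{f_k(\boldsymbol q)-f_k(\boldsymbol p)\}\le0$, with equality only if $\boldsymbol q\propto\boldsymbol p$ on $A$.*

*Proof.* Since $\sum_{T\subseteq A,\,T\ni k}\gamma_{|T|}=1$, each $f_k$ is scale invariant. We may therefore take $\boldsymbol p$ and $\boldsymbol q$ to be probability vectors on $A$. Define

$$\Psi(\boldsymbol p)=\sum_kp_kf_k(\boldsymbol p)=\sum_kp_k\log p_k-\sum_T\gamma_{|T|}\,p(T)\log p(T).$$

Then $\partial_k\Psi=f_k$ and $\nabla^2\Psi=\operatorname{diag}(1/\boldsymbol p)-\boldsymbol R_0$. By Lemma 4, $\nabla^2\Psi\preceq\operatorname{diag}(1/\boldsymbol p)$ and

$$\boldsymbol x^\intercal\nabla^2\Psi\,\boldsymbol x=\sum_{k<l}p_kp_l(\boldsymbol R_0)_{kl}\Big(\frac{x_k}{p_k}-\frac{x_l}{p_l}\Big)^2.$$

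So $\Psi$ is strictly convex on the simplex, and $\sum_kp_k\log p_k-\Psi$ is convex. The Bregman divergence of $\Psi$ is $D(\boldsymbol r,\boldsymbol p)=\sum_kr_k\{f_k(\boldsymbol r)-f_k(\boldsymbol p)\}$, and it satisfies

$$0\le D(\boldsymbol r,\boldsymbol p)\le\mathrm{KL}(\boldsymbol r\|\boldsymbol p).$$

The first inequality is strict for $\boldsymbol r\ne\boldsymbol p$. The sum in the second claim equals $-D(\boldsymbol p,\boldsymbol q)$, so that claim follows.

Let $Z$ be the sum in the first claim, and put $r_k=p_k\exp\{f_k(\boldsymbol q)-f_k(\boldsymbol p)\}/Z$. Then

$$\log Z=D(\boldsymbol r,\boldsymbol p)-D(\boldsymbol r,\boldsymbol q)-\mathrm{KL}(\boldsymbol r\|\boldsymbol p)\le0.\qquad∎$$

*Parts (i) and (ii).* Reveal the first $m$ draws one at a time. Before each draw, the set $A$ of survivors in $W$ has more than $e$ items. If the draw lies outside $W$, record zero. If it is $k\in A$, record $f_k(\boldsymbol q)-f_k(\boldsymbol p)$. Whatever the hidden order, the records telescope to $\ell^W_S(\boldsymbol q)-\ell^W_S(\boldsymbol p)$.

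Given the past, and given that the draw lies in $W$, it equals $k$ with probability $p_k/p(A)$. By Lemma 5, the exponential of each record has conditional mean at most one. Iterating proves (i). Each record also has nonpositive mean, and the first has negative mean unless $\boldsymbol q\propto\boldsymbol p$ on $W$. This proves (ii).

*Part (iii).* Let $U_k=\theta_k+\xi_k$, where $\theta_k=\log p_k$ and the $\xi_k$ are independent standard Gumbel variables shifted to have mean zero. Then $\mathbb E\max_{k\in T}U_k=\log p(T)$.

By (15), the coefficient of the $j$-th smallest $U_k$ in $\sum_{T\subseteq A}\gamma_{|T|}\max_TU$ is $I\{j>e\}$. Thus $\Phi_A$ is the expected sum of the $e$ smallest $U_k$ in $A$. It follows that $\ell^W_S\le0$ for every $S$, and that $\Phi_W\le\sum_{k\in V}\theta_k$ for every $e$-set $V\subset W$. Taking $V=(W\setminus S)-l+k$ gives

$$\ell_S^W\le\theta_k-\theta_l\qquad(S\subset W,\ k\in S,\ l\in W\setminus S).\tag{16}$$

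Almost surely, all outcome frequencies eventually exceed some fixed $\epsilon>0$. The average objective is then at most $-\epsilon(\max_W\theta-\min_W\theta)$, while its value at the truth stays bounded. Its maximizers therefore exist and lie in a fixed compact set, modulo shifts. On this set the average converges uniformly to its expectation, whose maximizer is unique by (ii). ∎

### E. Proof of Theorem 4

Lemma 4 gives (9) and shows that each $G_i$ is concave in $\boldsymbol p$. It also shows that the Hessian of $G_i$ in $\boldsymbol\theta$ is the graph Laplacian on $F_i$ with positive weights $p_kp_l(\boldsymbol R_1)_{kl}$. Under Assumption 1, (8) is therefore strictly concave in $\boldsymbol\theta$ modulo shifts.

Each block contributes a nonpositive term to (8). By (16), $\ell\ge-C$ implies $\theta_l\le\theta_k+C$ along every arc. Strong connectivity makes the upper level sets compact in the open simplex. Hence a maximizer exists, and it is the only stationary point.

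Assumption 1 also gives $a_k>0$ and $\sum_i\partial_kG_i>0$ for all $k$. Replacing the concave function $\sum_iG_i$ by its tangent at the current point gives a strictly concave minorant of $\ell$. Its maximizer is the first update in Algorithm 1, and normalization leaves $\ell$ unchanged. So the iteration is continuous and strictly increases $\ell$ except at the stationary point.

The iterates stay in a compact level set, and their objective values converge. By continuity, one more iteration cannot increase $\ell$ at any limit point. Every limit point is thus the unique stationary point. ∎

### F. Proof of Theorem 5

The score in $\boldsymbol\theta$ is $\mathbf 1_S-\nabla_{\boldsymbol\theta}G_\Omega$. It has mean zero, and its derivative $-\boldsymbol J$ is invertible on contrasts. Consistency and the delta method give asymptotic normality with $\boldsymbol V=\boldsymbol J^+\boldsymbol\Sigma\boldsymbol J^+$, where $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf 1_S)$.

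The expectation in Theorem 3(i) is maximized at $\boldsymbol q=\boldsymbol p$. Its Hessian in $\log\boldsymbol q$ at that point is $\boldsymbol\Sigma-\boldsymbol J$. Hence $\boldsymbol\Sigma\preceq\boldsymbol J$ and $\boldsymbol V\preceq\boldsymbol J^+$.

Let $\Omega_j$ be the survivor set after $j$ draws. Both $\boldsymbol I$ and $\boldsymbol J$ are Laplacians. For $k\neq l$,

$$-I_{kl}=p_kp_l\sum_{j=0}^{m-1}\mathbb E\,\frac{I\{k,l\in\Omega_j\}}{p(\Omega_j)^2},\qquad -J_{kl}=p_kp_l\sum_{j=0}^{m-1}\mathbb E\,\frac{I\{k,l\in\Omega_{m-1}\}}{p(\Omega_j)\,p(\Omega_{m-1})}.$$

The second formula comes from Lemma 4, by integrating $t$ over the stay in $\Omega_{m-1}$. Here we use that, given the order of draws, the holding times are independent exponentials with rates $p(\Omega_j)$.

We have $p(\Omega_{m-1})\le p(\Omega_j)$. At most $m-1$ draws separate these two sets, and each is made from at least $d+2$ items. By a union bound, given any $\Omega_j$ containing $k$ and $l$, both remain in $\Omega_{m-1}$ with probability at least $1-\eta$.

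Every edge weight of $\boldsymbol J$ is therefore at least $1-\eta$ times the corresponding weight of $\boldsymbol I$. Thus $\boldsymbol J\succeq(1-\eta)\boldsymbol I$, and inverting on contrasts completes the proof. ∎
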